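# Reinforcement Learning under Latent Dynamics: Beating Exhaustive Search Implies Modularity

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that sees a simple system through complex observations has to find the right decoder while it explores. Amortila, Foster, Jiang, Krishnamurthy and Mhammedi [AFJKM24] showed that for some latent dynamics the cost of doing so is polylogarithmic in the number $N$ of candidate decoders, while for others it is nearly linear. They asked for a characterization covering arbitrary latent dynamics, and for one representation learning objective that succeeds whenever the first behavior occurs.

We prove that there are no intermediate rates. For every class of latent dynamics, the worst-case sample complexity grows at least linearly in $N$ up to a critical size and at most logarithmically afterwards. In particular, any bound proportional to $N^{0.99}$ improves to one proportional to $\log N$, with a polynomially larger coefficient. For each fixed decoder class, the critical size determines the sample complexity up to a factor $\log N$, an additive evaluation cost, and a factor of two in accuracy. These results come from a single black-box reduction. It turns any learner that does slightly better than chance on short lists of decoders into a learner for the whole class, without state labels, coverage, or a model of the dynamics or emissions. The reduction is sample-efficient but not computationally efficient. The same results hold for classes of value functions, policies and models.

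## 1 Introduction

In reinforcement learning under latent dynamics, observations are generated from the hidden state of a *base MDP*. The agent knows a class $\mathcal M_{\rm lat}$ containing this MDP and a class $\Phi$ containing a decoder that recovers its state. Exhaustive search is always available: run an algorithm for $\mathcal M_{\rm lat}$ once with each decoder and keep the best policy. Its cost is linear in $|\Phi|$. Representation learning aims to replace $|\Phi|$ by $\log|\Phi|$.

A base class for which this is possible, up to polynomials, is called *statistically modular* in [AFJKM24]. Tabular MDPs are an example [DKJ+19], and [AFJKM24] adds pushforward-coverable MDPs. Building on [SWFK24], that paper also exhibits a known base MDP for which $N$ decoders require $\Omega(N/\log N)$ episodes. Its black-box reductions avoid this lower bound through hindsight state labels or further modeling assumptions. We ask: *What can happen between these extremes, and does one method reach the logarithmic rate whenever it is reachable?*

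### 1.1 Contributions

**Contributions: Statistical modularity (Section 3).** Let $H$ be the horizon and $\mathcal A$ the action set, and fix the accuracy. Our main result has the following form.

> *If every subclass of about $KH\log|\mathcal A|$ decoders can be learned in $K$ episodes, then all of $\Phi$ can be learned in $O(K\log|\Phi|)$ episodes.*

This characterizes the sample complexity of every pair $(\mathcal M_{\rm lat},\Phi)$ through its small subclasses (Theorem 3.1), with no dependence on the number of states, base MDPs or emission processes. It excludes worst-case growth rates such as $\sqrt{|\Phi|}$ or $\log^2|\Phi|$ (Corollary 3.1). We also show that every hard problem contains a short list of decoders that no algorithm can tell apart (Theorem 3.2). For a known base MDP, this is a converse to the lower bound of [AFJKM24].

**Contributions: Algorithmic modularity (Section 4).** We give one reduction, with one loss function for decoders, that attains the logarithmic rate for every statistically modular class (Theorem 4.1 and Corollary 4.1). It extends to infinite decoder classes of finite Littlestone dimension (Theorem 4.2). The algorithm being lifted receives a short list of candidate latent states at each step, where an ordinary base algorithm receives one state. This change is necessary for any reduction that does not know the base class, and our list length is optimal up to a logarithmic factor (Proposition 4.1).

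## 2 Reinforcement Learning under General Latent Dynamics

### 2.1 MDP preliminaries

We consider episodic MDPs with horizon $H$, a countable state space, and a finite action set with $|\mathcal A|\ge2$. The total reward of an episode lies in $[0,1]$. Policies are randomized and non-stationary. We write $J(\pi)$ for the expected return and $J^\star$ for its maximum, and call $\pi$ *$\varepsilon$-optimal* if $J(\pi)\ge J^\star-\varepsilon$.

For a class $\mathcal C$ of MDPs, $\mathrm{comp}(\mathcal C,\varepsilon,\delta)$ is the least number of online episodes with which some algorithm returns an $\varepsilon$-optimal policy with probability at least $1-\delta$ in every member of $\mathcal C$. Logarithms are natural. The entropy of the actions in one episode is at most
$$b:=H\log|\mathcal A|.$$

### 2.2 Framework

We use the model of [AFJKM24]. A base MDP $M_{\rm lat}$ has state space $\mathcal S$. An emission process $\psi=(\psi_h)_{h\le H}$ maps states to distributions on an observation space $\mathcal X$. In the MDP $\langle\!\langle M_{\rm lat},\psi\rangle\!\rangle$, states and rewards follow $M_{\rm lat}$, and the agent sees $x_h\sim\psi_h(s_h)$ in place of $s_h$.

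A decoder $\phi=(\phi_h)_{h\le H}$ is *correct* if $\phi_h(x)=s$ for every $h$, $s$ and $x\in\operatorname{supp}\psi_h(s)$. The class $\langle\!\langle\mathcal M_{\rm lat},\Phi\rangle\!\rangle$ consists of the MDPs with $M_{\rm lat}\in\mathcal M_{\rm lat}$ and a correct decoder in $\Phi$. The base class is arbitrary. The class $\Phi$ is finite except in Section 4.3.

Let $\mathrm{Proj}_n$ be the class of the $n$ coordinate projections on the observation space $\mathcal S^n$. This is the hardest class of $n$ decoders, because an agent can replace each observation by its $n$ decoded labels (Lemma B.2).

For $\varepsilon\in(0,1)$, $\alpha\in(0,1/2]$ and an integer $K\ge0$, define
$$m_\alpha:=\lceil5\varepsilon^{-2}\log(8/\alpha)\rceil,\qquad n_\alpha(K):=\text{the least even integer}\ge 8\alpha^{-2}b\,(K+m_\alpha).\tag{1}$$
We omit the subscript when $\alpha=1/4$, so that $n(K)=\Theta(b(K+\varepsilon^{-2}))$.

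## 3 Statistical Modularity: A Dichotomy

### 3.1 Small subclasses determine the sample complexity

**Definition 3.1 (Critical budget).** Let
$$T_\varepsilon(n;\Phi):=\max_{\Phi'\subseteq\Phi,\ |\Phi'|\le n}\mathrm{comp}(\langle\!\langle\mathcal M_{\rm lat},\Phi'\rangle\!\rangle,\varepsilon,1/2).$$
The *critical budget* $\kappa_\varepsilon(\mathcal M_{\rm lat},\Phi)$ is the least integer $K\ge0$ with $T_\varepsilon(n(K);\Phi)\le K$. It is $\infty$ if no such integer exists.

Thus for every $K$ below the critical budget, some $O(b(K+\varepsilon^{-2}))$ decoders already require more than $K$ episodes.

**Theorem 3.1 (Characterization).** *For every $\mathcal M_{\rm lat}$ and $\Phi$, the number $\kappa=\kappa_\varepsilon(\mathcal M_{\rm lat},\Phi)$ satisfies*
$$\mathrm{comp}(\langle\!\langle\mathcal M_{\rm lat},\Phi\rangle\!\rangle,\varepsilon,1/2)\ge\kappa$$
*and, for every $\delta\in(0,1)$,*
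$$\mathrm{comp}(\langle\!\langle\mathcal M_{\rm lat},\Phi\rangle\!\rangle,2\varepsilon,\delta)=O\!\left(\Big(\kappa+\frac{\log(2/\delta)}{\varepsilon^2}\Big)\log\frac{2|\Phi|}{\delta}\right).\tag{2}$$
*The implied constant is absolute.*

The lower bound is immediate, and the content of the theorem is (2). Splitting $\Phi$ into subclasses of size $n(\kappa)$ and solving each would take $|\Phi|/n(\kappa)$ runs. We use $O(\log|\Phi|)$ runs, none of which needs to contain a correct decoder.

### 3.2 No intermediate rates

Let $T_\varepsilon(n):=\mathrm{comp}(\langle\!\langle\mathcal M_{\rm lat},\mathrm{Proj}_n\rangle\!\rangle,\varepsilon,1/2)$ be the worst-case complexity of $n$ decoders. Let $\kappa_\varepsilon(\mathcal M_{\rm lat})$ be the least $K$ with $T_\varepsilon(n(K))\le K$. This number depends only on the base class and $\varepsilon$.

**Corollary 3.1 (Gap theorem).** *Let $\kappa=\kappa_\varepsilon(\mathcal M_{\rm lat})$, and let $D\ge1$.*

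1. *For every $K<\kappa$, some class of $O(b(K+\varepsilon^{-2}))$ decoders requires more than $K$ episodes.*
2. *Every decoder class satisfies (2) with this value of $\kappa$.*
3. *If $T_\varepsilon(n)\le Dn^{1-\theta}$ for some $\theta\in(0,1]$ and all $n$, then $\kappa\le m+\lceil(260\,bD)^{1/\theta}\rceil$.*
4. *If $T_\varepsilon(n)\le D\log^pn$ for some $p\ge1$ and all $n\ge2$, then $\kappa=O_p\big(\varepsilon^{-2}+D\log^p(2bD)\big)$.*

Consider a family of base classes with a complexity parameter $P\ge b+1/\varepsilon$. Up to a factor of two in accuracy, the following are therefore equivalent:

- every $\Phi$ is learnable in $\mathrm{poly}(P)\,|\Phi|^{0.99}$ episodes;
- every $\Phi$ is learnable in $\mathrm{poly}(P,\log|\Phi|)$ episodes, which is statistical modularity;
- every $\Phi$ is learnable in $\mathrm{poly}(P)\log(2|\Phi|)$ episodes;
- $\kappa_\varepsilon(\mathcal M_{\rm lat})\le\mathrm{poly}(P)$.

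### 3.3 Lower bounds: The structure of hard instances

**Theorem 3.2 (Hard problems contain indistinguishable decoders).** *Suppose that $\mathcal X$ and the set of possible rewards are finite. For every $\mathcal M_{\rm lat},\Phi,K,\varepsilon$ and $\alpha$, at least one of the following holds.*

1. *For every $\delta\in(0,1)$, the class $\langle\!\langle\mathcal M_{\rm lat},\Phi\rangle\!\rangle$ can be learned to accuracy $2\varepsilon$, with probability $1-\delta$, in a number of episodes that is*
$$O\!\left(\frac1{\alpha^2}\Big(K+\frac{\log(2/(\alpha\delta))}{\varepsilon^2}\Big)\log\frac{2|\Phi|}\delta\right).\tag{3}$$
2. *There are decoders $\phi^1,\dots,\phi^n\in\Phi$, with $n=n_\alpha(K)$, and a prior on pairs $(I,M)$ with $M\in\langle\!\langle\mathcal M_{\rm lat},\{\phi^I\}\rangle\!\rangle$, under which every $K$-episode algorithm*
   - *returns an $\varepsilon$-optimal policy with probability at most $2\alpha$, and*
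   - *leaves the posterior of $I$ within expected total variation distance $2\alpha$ of the uniform distribution on $[n]$.*

**Intuition.** In case 2, a decoder picked at random from the list produces trajectories that look like the true latent trajectories, however the agent explores.

The list may contain repetitions. This covers base classes that are hard even when the decoder is known. When the base MDP is known, a list with $k$ distinct entries can be solved by evaluating $k$ policies. For constant $\varepsilon$ and constant $\alpha<1/4$, the list then has between $\Omega(K)$ and $O(bK)$ distinct entries. The shifted binary trees of [AFJKM24, Theorem 3.1] have this form, with $N$ decoders, $b=\Theta(\log N)$ and $K=\Omega(N/\log N)$.

## 4 Algorithmic Modularity

### 4.1 Setup and the Dissent meta-algorithm

**Definition 4.1 (List learner).** A *list learner* of length $n$ and budget $K$ receives a list $L\in\Phi^n$ and interacts for $K$ episodes. It returns a policy $\pi$ and a *shortlist* $W\subset[n]$ of size $\lfloor n/2\rfloor$. It has *edge* $\alpha$ if, in every MDP of $\langle\!\langle\mathcal M_{\rm lat},\Phi\rangle\!\rangle$ and for every $L$ and $i$ such that $L_i$ is correct,
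$$\mathbb P[\pi\text{ is }\varepsilon\text{-optimal, or }i\in W]\ge\tfrac12+\alpha.\tag{4}$$
On other lists it must still produce an output, which may be arbitrary.

For even $n$, a random shortlist achieves probability $1/2$ without any interaction. Condition (4) therefore asks for only a small advantage over guessing.

A *latent* list learner for $\mathcal M_{\rm lat}$ is an algorithm on the observation space $\mathcal S^n$ that satisfies (4) for the list of coordinate projections. When fed the labels produced by $L$, it is a list learner for every decoder class (Lemma B.2). It never sees an observation in $\mathcal X$.

**The objective.** A *run* executes the list learner for $K$ episodes and then executes its policy for $m_\alpha$ more. A seed $\omega$ holds all randomness used by the learner and its policies. The *transcript* $z$ records the observations, actions and rewards of the run.

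We say that $(L,\omega)$ *reproduces* $z$ if, when fed the observations and rewards of $z$ in order, it selects exactly the actions of $z$. Checking this requires no interaction.

Given a distribution $\nu$ on decoders, draw $L\sim\nu^{\otimes n}$, a uniform index $I\in[n]$ and a seed $\omega$, independently. Let $L^{I\leftarrow\phi}$ be $L$ with entry $I$ replaced by $\phi$. Define
$$
\begin{aligned}
q_\nu(z)&:=\mathbb P[(L,\omega)\text{ reproduces }z],\\
p_\nu(\phi,z)&:=\mathbb P[(L^{I\leftarrow\phi},\omega)\text{ reproduces }z\text{ and leaves }I\text{ off its shortlist}],\\
c_\nu(\phi,z)&:=\min\{1,\ p_\nu(\phi,z)/q_\nu(z)\}.
\end{aligned}\tag{5}
$$
A decoder has high loss $c_\nu$ if the learner, had it been given that decoder, would have acted in the same way and then discarded it.

**Algorithm 1 (Dissent).**

*Input:* the class $\Phi$, a list learner, and parameters $\varepsilon,\alpha,\delta$.

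1. Set $R=\lceil32\alpha^{-2}\log(2|\Phi|/\delta)\rceil$, and let $\nu_1$ be uniform on $\Phi$.
2. For $t=1,\dots,R$:
   - Draw a list from $\nu_t^{\otimes n}$ and perform one run, obtaining a policy $\pi_t$ and a transcript $z_t$.
   - Set $c_t(\phi)=c_{\nu_t}(\phi,z_t)$ and $\nu_{t+1}(\phi)\propto\nu_t(\phi)e^{-\alpha c_t(\phi)}$.
3. Select among $\pi_1,\dots,\pi_R$ by median elimination, with accuracy $\varepsilon/3$ and failure probability $\delta/2$.

### 4.2 Main result

**Theorem 4.1 (Guarantee for Dissent).** *Suppose that the list learner has budget $K$, edge $\alpha$ and even length $n\ge n_\alpha(K)$. In every MDP of $\langle\!\langle\mathcal M_{\rm lat},\Phi\rangle\!\rangle$, Algorithm 1 returns a $2\varepsilon$-optimal policy with probability at least $1-\delta$. Its number of episodes is bounded by (3).*

**Technical overview.** The list affects the environment only through the actions, which carry at most $b(K+m_\alpha)$ nats. When the list is much longer than this, inserting a typical decoder barely changes the distribution of the run. A typical decoder is also discarded half of the time. The average loss is therefore about $1/2$.

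The correct decoder behaves differently. With it inserted, the learner both fails and discards it with probability at most $1/2-\alpha$. So as long as the actual runs keep failing, the correct decoder has below-average loss. The regret bound for exponential weights allows this for only $O(\alpha^{-2}\log|\Phi|)$ rounds.

**Corollary 4.1 (Algorithmic modularity with lists).** *Every base class with $\kappa=\kappa_\varepsilon(\mathcal M_{\rm lat})<\infty$ has a latent list learner with budget $\kappa$, length $n(\kappa)$ and edge $1/4$. Given any such learner, Algorithm 1 achieves (2) for every $\Phi$.*

By Corollary 3.1, this covers every statistically modular class. The reduction itself has no knowledge of $\mathcal M_{\rm lat}$.

**Remark 4.1 (Other kinds of function approximation).** The proofs of Theorems 3.1, 3.2 and 4.1 never use the fact that elements of $\Phi$ are decoders. They apply verbatim to any set of triples $(M,f,v)$, where $M$ is an MDP, $f$ is a hypothesis declared correct for it, and $v$ is a benchmark that replaces $J^\star$. This includes realizable value functions, features and models. It also includes agnostic policy search, where $f$ is a best policy in the class and $v=J(f)$.

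### 4.3 Infinite decoder classes

**Theorem 4.2.** *Let $\mathcal S$ be finite. Suppose that $\Phi$, viewed as a class of maps $[H]\times\mathcal X\to\mathcal S$, has multiclass Littlestone dimension $d\ge1$. Given a latent list learner with the parameters of Theorem 4.1, a $2\varepsilon$-optimal policy can be found with probability $1-\delta$ in*
$$\widetilde O\Big(\alpha^{-2}\big(K+\varepsilon^{-2}\log(2/\delta)\big)\big(d\log(2|\mathcal S|)+\log(2/\delta)\big)\Big)$$
*episodes. Here $\widetilde O$ hides logarithms of $d,K,H,1/\varepsilon,1/\alpha$ and $\log(2/\delta)$.*

### 4.4 Lower bound: Shorter lists do not suffice

**Proposition 4.1.** *For all integers $N\ge2$ and $g\ge1$, there are a base class $\mathcal M_{\rm lat}$ with $b\le2g\log N$ and a class $\Phi$ of $N$ decoders with the following properties.*

1. *For each $M\in\mathcal M_{\rm lat}$ and each decoder class $\Phi'$, the class $\langle\!\langle\{M\},\Phi'\rangle\!\rangle$ can be learned in $O(\varepsilon^{-1}\log(2|\Phi'|/\delta))$ episodes.*
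2. *For every $K\ge0$, a list learner for $(\mathcal M_{\rm lat},\Phi)$ of length $g(K+1)$ and budget $K$ returns an optimal policy whenever its list contains the correct decoder. For $g=1$ and $K=0$, it is an ordinary base algorithm.*
3. *$\mathrm{comp}(\langle\!\langle\mathcal M_{\rm lat},\Phi\rangle\!\rangle,1/2,1/2)\ge N/(2g)-4$.*

Take $\varepsilon=\alpha=1/4$ and $N$ large. Items 2 and 3 show that Theorem 4.1 fails if the required list length is reduced by a factor of order $\log N$.

Now take $g=1$ and $K=0$. Each singleton class $\{M\}$ is statistically modular, and all of them share the same optimal base algorithm. A reduction that sees only this algorithm and $\Phi$ must solve all of these classes at once, so it needs $\Omega(N)$ episodes. Ordinary base algorithms therefore cannot replace list learners in Corollary 4.1.

## 5 Discussion

**Statistical modularity.** The critical budget is defined through smaller learning problems, and we do not give a closed formula for it in terms of transition kernels. In particular, we do not decide whether coverability implies statistical modularity. Corollary 3.1 shows that an algorithm with cost $\mathrm{poly}\cdot|\Phi|^{0.99}$ would settle that question positively.

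**Algorithmic modularity.** Evaluating (5) directly takes exponential time, so the computational questions of [AFJKM24] remain open. It would be useful to identify list learners for which this loss can be estimated from a few replays.

## Appendix A: Additional Discussion of Related Work

**General complexity measures.** Upper and lower bounds based on the decision-estimation coefficient [FKQR21, FGH23] differ by the cost of estimating a full model. Here a full model includes an unrestricted emission process. Model aggregation [LWZ25] reduces the estimation cost by taking mixtures within groups of models, which also accommodates environments that change between episodes. Both bounds in Theorem 3.1 concern a fixed unknown environment.

Characterizations up to the logarithm of the class size are classical in query learning and bandits [Heg95, AKS11], where the hypothesis specifies the function being queried. Brukhim et al. [BPDS25] rule out a standard type of combinatorial dimension for general bandit classes. Our witnesses of hardness grow with $\log|\mathcal A|$, and Proposition 4.1 shows that they must.

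**Dependence on the class size.** Generic model selection methods pay polynomially in the number of candidates [ALNS17]. For policy classes of bounded spanning capacity, Li et al. [LLS+26] find a regime that is linear in the class size and a later regime that is polylogarithmic. By Remark 4.1, this pattern does not depend on spanning capacity.

**Origin of the techniques.** Solving a random subproblem and increasing the weight of the elements that would change its solution is Clarkson's method for linear programming [Cla95]. His analysis relies on solutions having small bases. An arbitrary learner has no such bases, so we use the conditioning lemma from parallel repetition [Raz98] instead. Planting an input at a random position of a random tuple also appears in direct product theorems [IJK09]. The notion of an edge and the weight update come from boosting [FS97]. The experts in the proof of Theorem 4.2 follow [BPS09].

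## Appendix B: Technical Tools

We use four published results.

- **Exponential weights** [CL06, Theorem 2.2]. For $N$ experts, losses in $[0,1]$, uniform initial weights and rate $\eta$, the regret after $R$ rounds is at most $(\log N)/\eta+\eta R/8$, for every loss sequence.
- **Median elimination** [EMM06, Theorem 10]. Given $R$ distributions on $[0,1]$, one can select one whose mean is within $\gamma$ of the best, with probability $1-\delta$, using $O(R\gamma^{-2}\log(2/\delta))$ samples.
- **Minimax theorem** [Fan53]. Let $X$ be compact, Hausdorff and convex, and let $Y$ be convex. If $F:X\times Y\to\mathbb R$ is affine in each argument and upper semicontinuous in the first, then $\max_X\inf_YF=\inf_Y\max_XF$.
- **Online prediction** [DSBS15]. A class of multiclass Littlestone dimension $d$ has a deterministic online predictor that makes at most $d$ mistakes on every realizable sequence.

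The following is a form of Raz's conditioning lemma [Raz98].

**Lemma B.1.** *Let $\nu$ be finitely supported, let $L\sim\nu^{\otimes n}$, and let $I$ be uniform on $[n]$ and independent of $L$. Let $f$ take values in $[0,1]$, with $q:=\mathbb Ef(L)>0$. Put $q(\phi):=\mathbb Ef(L^{I\leftarrow\phi})$. Then*
$$\mathbb E_{\phi\sim\nu}\big(q(\phi)/q-1\big)_+\le\sqrt{\frac{\log(1/q)}{2n}}.$$

**Proof.** Let $\mu$ have density $f/q$ with respect to $\nu^{\otimes n}$. Let $\mu_i$ be its marginals and $\bar\mu$ their average, so that $\bar\mu(\phi)=\nu(\phi)q(\phi)/q$. Convexity, subadditivity of entropy, and the bound $f\le1$ give, in that order,
$$n\,\mathrm{KL}(\bar\mu\|\nu)\le\sum_i\mathrm{KL}(\mu_i\|\nu)\le\mathrm{KL}(\mu\|\nu^{\otimes n})\le\log(1/q).$$
The left side of the claim is the total variation distance between $\bar\mu$ and $\nu$. Pinsker's inequality finishes the proof. ∎

**Lemma B.2.** *Suppose that $L_i$ is correct for $\langle\!\langle M_{\rm lat},\psi\rangle\!\rangle$. Replacing each observation by its labels under $L$ simulates an MDP in $\langle\!\langle\{M_{\rm lat}\},\mathrm{Proj}_n\rangle\!\rangle$ for which projection $i$ is correct. An $\varepsilon$-optimal policy for this MDP, composed with $L$, is $\varepsilon$-optimal for the original one.*

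**Proof.** Let $\psi'_h(s)$ be the law of $(L_{1,h}(x),\dots,L_{n,h}(x))$ for $x\sim\psi_h(s)$. Its $i$th coordinate equals $s$. The label process is exactly $\langle\!\langle M_{\rm lat},\psi'\rangle\!\rangle$, so composition with $L$ preserves values. Both MDPs have the optimal value of $M_{\rm lat}$, because both emission processes are decodable. ∎

## Appendix C: Proofs for Section 3

These proofs use Theorem 4.1, which is proved independently in Appendix D.

**Proof of Theorem 3.1.** Suppose that the whole class can be learned in $K$ episodes with accuracy $\varepsilon$ and failure probability $1/2$. Then so can every subclass, and hence $\kappa\le K$.

For (2), assume that $\kappa<\infty$. Given a list of length $n(\kappa)$, run a $\kappa$-episode algorithm for the subclass formed by its entries. Choose $W$ uniformly and independently. If $L_i$ is correct, the policy fails with probability at most $1/2$, and independently $i\notin W$ with probability $1/2$. This list learner has edge $1/4$, so Theorem 4.1 gives (2). ∎

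**Proof of Corollary 3.1.** Item 1 follows from the definition of $\kappa$, using the class $\mathrm{Proj}_{n(K)}$.

Lemma B.2 gives $T_\varepsilon(n;\Phi)\le T_\varepsilon(n)$, where short lists are padded by repetition. Hence $\kappa_\varepsilon(\mathcal M_{\rm lat},\Phi)\le\kappa$, which proves item 2.

For $K\ge m$ we have $n(K)\le256bK+2\le260bK$. If also $K\ge(260bD)^{1/\theta}$, then $D(260bK)^{1-\theta}\le K$. This proves item 3.

For item 4, take $K\ge\max\{m,\ C_pD\log^p(2bD)\}$ with $C_p$ sufficiently large. Then
$$D\log^p(260bK)\le2^pD\big(\log^p(260bD)+\log^p(K/D)\big)\le K.\qquad∎$$

**Proof of Theorem 3.2.** Fix $L\in\Phi^n$ and consider the following game. Nature chooses $(i,M)$ with $M\in\langle\!\langle\mathcal M_{\rm lat},\{L_i\}\rangle\!\rangle$. The learner chooses a $K$-episode algorithm that returns a policy and a shortlist. The payoff is the probability in (4). Lists for which nature has no move satisfy (4) vacuously.

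There are finitely many transcripts. A deterministic algorithm can be specified by one of finitely many rules for choosing actions, together with a policy and a shortlist for each transcript. These specifications form a compact metric space. The payoff is upper semicontinuous on it, because the set of $\varepsilon$-optimal policies is closed. The minimax theorem therefore applies to distributions on this space and finitely supported priors on $(i,M)$.

If every list has value at least $1/2+\alpha$, the maximizing strategies form a list learner with edge $\alpha$. Theorem 4.1 then gives case 1.

Otherwise, some list has a prior under which every algorithm has payoff at most $1/2+\alpha$. Suppose that an algorithm returns an $\varepsilon$-optimal policy with probability $\rho$. Adding an independent uniform shortlist gives payoff $1/2+\rho/2$, so $\rho\le2\alpha$.

Next, let $w$ be the posterior of $I$ after running any $K$-episode algorithm. Put $U=\{i:w_i>1/n\}$, and let $\Delta=w(U)-|U|/n$ be the distance from $w$ to the uniform distribution. The numbers
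$$u_i=\tfrac12+\tfrac12\big(\mathbf 1\{i\in U\}-|U|/n\big)$$
lie in $[0,1]$, sum to $n/2$, and satisfy $\sum_iw_iu_i=1/2+\Delta/2$. The $n/2$ most likely indices therefore have posterior mass at least $1/2+\Delta/2$. Shortlisting them shows that $\mathbb E\Delta\le2\alpha$. ∎

## Appendix D: Proofs for Section 4

### D.1 Analysis of one round

Fix an MDP in the class, a correct decoder $\phi^\star$, and a finitely supported distribution $\nu$ on decoders. The support of $\nu$ need not contain $\phi^\star$. Let $Z$ and $\pi$ be the transcript and policy of a run whose list is drawn from $\nu^{\otimes n}$. Put $B=b(K+m_\alpha)$, and omit the subscript $\nu$ in (5).

For each action string $\mathbf a\in\mathcal A^{(K+m_\alpha)H}$, let $P^{\mathbf a}$ be the law of the transcript when $\mathbf a$ is played regardless of the observations. Define
$$\lambda:=\sum_{\mathbf a}P^{\mathbf a}.$$
This measure has total mass $e^B$.

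For fixed $(L,\omega)$, each action is a deterministic function of the preceding transcript. A transcript has the same environment factors under this rule as under its own action string. Hence the law of the transcript under $(L,\omega)$ is
$$\mathbf 1\{(L,\omega)\text{ reproduces }z\}\,\lambda(dz).\tag{6}$$
Averaging over $(L,\omega)$ shows that $Z$ has law $q(z)\lambda(dz)$. In particular, $q(Z)>0$ almost surely, so the loss is well defined.

**Lemma D.1 (Average loss).** *We have $\mathbb E\,\mathbb E_{\phi\sim\nu}\,c(\phi,Z)\ge1/2-\alpha/4$.*

**Proof.** Fix $z$ with $q(z)>0$, and let $f(L)=\mathbb P_\omega[(L,\omega)\text{ reproduces }z]$. Put $q(\phi,z)=\mathbb Ef(L^{I\leftarrow\phi})$, so that $p(\phi,z)\le q(\phi,z)$.

If $\phi\sim\nu$, then $L^{I\leftarrow\phi}$ has law $\nu^{\otimes n}$ and is independent of $I$. Every shortlist omits exactly half of the indices, so $\mathbb E_{\phi\sim\nu}\,p(\phi,z)=q(z)/2$. The identity $\min\{1,x\}=x-(x-1)_+$ and Lemma B.1 now give
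$$\mathbb E_{\phi\sim\nu}\,c(\phi,z)\ge\frac12-\mathbb E_{\phi\sim\nu}\Big(\frac{q(\phi,z)}{q(z)}-1\Big)_+\ge\frac12-\sqrt{\frac{\log(1/q(z))}{2n}}.$$

Since $\mathbb E[1/q(Z)]=\lambda\{q>0\}\le e^B$, Jensen's inequality gives $\mathbb E\log(1/q(Z))\le B$. A second application bounds the expectation of the square root by $\sqrt{B/(2n)}$. By (1), this is at most $\alpha/4$. ∎

**Lemma D.2 (Loss of the correct decoder).** *Let $F$ be the event $J(\pi)<J^\star-5\varepsilon/3$. Then $\mathbb E[c(\phi^\star,Z)\mathbf 1_F]\le1/2-3\alpha/4$.*

**Proof.** Let $G$ be the set of transcripts whose last $m_\alpha$ episodes have average return below $J^\star-4\varepsilon/3$. We have $e^{-2m_\alpha\varepsilon^2/9}\le\alpha/8$. By Hoeffding's inequality, a run with any list therefore satisfies
$$\mathbb P[\pi\text{ is }\varepsilon\text{-optimal},\ Z\in G]\le\alpha/8,\qquad\mathbb P[F,\ Z\notin G]\le\alpha/8.\tag{7}$$

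Let $\mathbb P^\star$ describe a run with the list $L^{I\leftarrow\phi^\star}$. Since $c\,q\le p$, equation (6) gives
$$\mathbb E[c(\phi^\star,Z)\mathbf 1\{Z\in G\}]\le\int_Gp(\phi^\star,z)\,\lambda(dz)=\mathbb P^\star[Z\in G,\ I\notin W].$$
Entry $I$ is correct in this run. By (4) and the first bound in (7), the right side is at most $1/2-\alpha+\alpha/8$. Adding the second bound in (7), and using $c\le1$, proves the claim. ∎

### D.2 Proofs of Theorem 4.1 and Corollary 4.1

**Proof of Theorem 4.1.** The choice of $R$ gives $(\log|\Phi|)/\alpha\le\alpha R/32$. The regret bound for exponential weights therefore yields, on every outcome,
$$\sum_{t=1}^R\big(\mathbb E_{\phi\sim\nu_t}c_t(\phi)-c_t(\phi^\star)\big)\le\frac{\alpha R}{32}+\frac{\alpha R}8<\frac{\alpha R}4.\tag{8}$$

Let $F_t$ be the event $J(\pi_t)<J^\star-5\varepsilon/3$, and define
$$X_t=\mathbb E_{\phi\sim\nu_t}c_t(\phi)-c_t(\phi^\star)\mathbf 1_{F_t}\in[-1,1].$$
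By Lemmas D.1 and D.2, the conditional mean of $X_t$ given the earlier rounds is at least $\alpha/2$. The Azuma–Hoeffding inequality gives
$$\mathbb P\Big[\sum_tX_t\le\alpha R/4\Big]\le e^{-\alpha^2R/32}\le\delta/2.$$

If every $F_t$ occurs, then $\sum_tX_t$ equals the left side of (8). Thus, with probability at least $1-\delta/2$, some $\pi_t$ is $5\varepsilon/3$-optimal. Median elimination loses at most a further $\varepsilon/3$, except with probability $\delta/2$.

The number of episodes is $R(K+m_\alpha)+O(R\varepsilon^{-2}\log(2/\delta))$, which is bounded by (3). ∎

**Proof of Corollary 4.1.** By the definition of $\kappa$, the class $\langle\!\langle\mathcal M_{\rm lat},\mathrm{Proj}_{n(\kappa)}\rangle\!\rangle$ has a $\kappa$-episode algorithm with accuracy $\varepsilon$ and success probability at least $1/2$. Adding an independent uniform shortlist gives edge $1/4$. Now apply Lemma B.2 and Theorem 4.1. ∎

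### D.3 Proof of Theorem 4.2

Let $R$ be the least positive integer satisfying
$$R\ge32\alpha^{-2}\big(\log(2/\delta)+d+d\log(1+V|\mathcal S|)\big),\qquad V:=R(K+m_\alpha)H.$$
Then $R=\widetilde O\big(\alpha^{-2}(d\log(2|\mathcal S|)+\log(2/\delta))\big)$. Number the steps of the $R$ runs by $1,\dots,V$.

An *expert* specifies at most $d$ distinct steps and a label in $\mathcal S$ for each. There are at most $(1+V|\mathcal S|)^d$ experts. At the start of round $t$, an expert takes those of its steps that belong to earlier rounds. It trains the online predictor on the pairs $(h,x)$ seen at those steps, in order, with its specified labels. The resulting prediction rule is its decoder for round $t$. If these examples are not realizable, it uses an arbitrary decoder.

Run Algorithm 1 with exponential weights on the experts, taking $\nu_t$ to be the induced distribution on their current decoders. A latent list learner satisfies (4) for lists of arbitrary decoders, so Lemmas D.1 and D.2 still apply.

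Fix any outcome of the interaction. We construct one expert by going through the rounds in order. Whenever its current decoder disagrees with $\phi^\star$ somewhere in a round, add the first such step with its true label. Each addition is a mistake of the online predictor on a realizable sequence, so there are at most $d$ additions.

In all other rounds, this expert's decoder agrees with $\phi^\star$ on the entire transcript. The latent learner sees only labels, so the two decoders have the same loss in those rounds. The left side of (8) is therefore at most
$$d+\frac{d\log(1+V|\mathcal S|)}\alpha+\frac{\alpha R}8\le\frac{\alpha R}{32}+\frac{\alpha R}8.$$
The rest of the proof of Theorem 4.1 is unchanged. ∎

### D.4 Proof of Proposition 4.1

**Construction.** Let $H=1$ and $\mathcal S=\mathcal X=\mathbb Z_N=\{0,\dots,N-1\}$, with a uniform initial state $s$. An action is either a *guess* $a\in\mathbb Z_N^g$ or a *probe* $v\in\mathbb Z_N$. Thus $b=\log(N^g+N)\le2g\log N$.

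The base class is $\{M_u:u\in\mathbb Z_N\}$. In $M_u$, a guess earns $1$ if one of its entries equals $s$. The probe $u$ earns $s/(4N)$, and all other rewards are zero. The decoders are the shifts $\phi^\theta(x)=x-\theta$. The only emission decoded by $\phi^\theta$ is $x=s+\theta$.

**Item 1.** If $u$ is known, the probe $u$ reveals $s$. By a union bound, with probability $1-\delta$, every decoder in $\Phi'$ consistent with $O(\varepsilon^{-1}\log(2|\Phi'|/\delta))$ such examples has error at most $\varepsilon$. Guessing its label is then $\varepsilon$-optimal.

**Item 2.** Split the list into $K+1$ blocks of size $g$. In episode $j$, guess the labels given by block $j$. The reward is $1$ exactly when this block contains the true shift. Return the policy that guesses with a rewarded block, or with the last block if none was rewarded.

**Item 3.** Draw $(u,\theta)$ uniformly. Couple a $T$-episode algorithm with its execution in a reference environment that has uniform observations and zero rewards. The reference execution is independent of $(u,\theta)$, and the two executions agree until a nonzero reward occurs. Each reference action would earn a nonzero reward with probability at most $g/N$. The executions therefore differ with probability at most $Tg/N$.

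Probes earn less than $1/4$, so a policy of value at least $1/2$ must guess correctly with probability at least $1/4$. For the reference output, this probability averages to at most $g/N$ over $\theta$. By Markov's inequality, it reaches $1/4$ with probability at most $4g/N$.

The algorithm thus succeeds with probability at most $(T+4)g/N$. Success probability $1/2$ requires $T\ge N/(2g)-4$. ∎
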